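\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pa}{\mathcal P_{\mathrm a}}
\newcommand{\Pb}{\mathcal P_{\mathrm b}}

\title{Minimax energy distance and kernel two-sample survival tests\\ under shared covariate-dependent censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two right-censored samples that share an unknown censoring mechanism, which depends on $d$ covariates with H\"older smoothness $\beta$. Assuming conditionally independent censoring and a fixed horizon with positive probability of follow-up, we determine the minimax exponent for detecting a difference between the lifetime laws in energy distance or maximum mean discrepancy. Testing turns out to be easier than estimation. The distance cannot be estimated at the root-$n$ rate when $\beta<d/2$. Yet, with no smoothness of the lifetime laws, it can be detected at that rate when $\beta>d/3$, and when $\beta>d/4$ if the covariate density is bounded. If the treatment effect alone has smoothness $\gamma\ge d/4$, the threshold becomes $d^2/(8\gamma+2d)$. All three thresholds are sharp. One randomization test, valid at every sample size, attains the optimal exponent throughout a prescribed bounded range of smoothness. The parametric rate is lost for every $\beta<d/2$ if the two censoring mechanisms may differ.
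\end{abstract}

\section{Introduction}

Deciding whether two groups of patients have the same survival distribution is a basic task in clinical trials. The log-rank test can lose most of its power when hazards cross or the treatment effect is delayed, and this has motivated omnibus tests. Matabuena and Madrid Padilla \cite{MM} build such tests by inserting Kaplan--Meier weights into the energy distance and the maximum mean discrepancy (MMD). Other proposals for independent censoring include kernel log-rank tests \cite{FR} and test martingales \cite{RJ}.

The method of \cite{MM} rests on two assumptions. Its permutation calibration requires the groups to have the same censoring mechanism, and its weights require censoring to be independent of the lifetime. In their Appendix D, the authors point out that the second assumption is unrealistic. They suggest conditioning on covariates and weighting by an estimated censoring law, and they leave a doubly robust treatment with many covariates as an open problem.

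The usual route is to estimate the survival distributions and then compare the estimates \cite{RR,West}; see \cite{Lean} for recent omnibus tests with covariates. This route has a known limit. Even for a mean with missing outcomes, root-$n$ estimation is impossible if the smoothness indices of the outcome regression and the missingness mechanism add up to less than $d/2$ \cite{RTLV}. An omnibus test would like to assume nothing about the outcome, and the whole requirement then falls on the censoring law.

In this paper we keep the first assumption of \cite{MM}, replace the second by conditional independence, and ask how small a difference any test can detect. The limit for estimation does not apply to testing. With a shared mechanism, the bias caused by wrong censoring weights is proportional to the difference between the groups. Whenever that difference is large enough to matter, we can try to detect it directly.

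\subsection{Summary of results}

In group $j\in\{0,1\}$ there are $n$ independent subjects, with lifetime and covariates $(T,S)\sim P_j$ on $(0,\infty)\times[0,1]^d$. The groups are independent. Given $S$, the censoring time $C$ is independent of $T$, and
\[
P(C>t\mid S=s)=G_t(s)\qquad\text{in both groups.}
\]
The function $G$ is unknown. We observe $S$, $X=\min(T,C)$ and $\delta=1\{T\le C\}$, and we test
\[
H_0:P_0=P_1\qquad\text{versus}\qquad H_A:D(P_0,P_1)\ge\rho ,
\]
where $D$ is an MMD up to a horizon $\tau$. The square root of the energy distance is a special case. Let $\beta>0$ be the smoothness of $G_t$ and $\gamma\ge0$ that of the treatment effect, where $\gamma=0$ means no restriction. The baseline survival function may be arbitrarily rough in the covariates. Under the conditions of Section~\ref{sec:back}, our contributions are as follows.

\begin{itemize}
\item The smallest detectable $\rho$ is $n^{-\min(\theta,1/2)+o(1)}$, with $\theta$ given in Table~\ref{tab}. We obtain the rate up to constants when $\theta>1/2$, and when $\theta<1/2$ and $\gamma<d/4$.
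\item We construct a test that attains this exponent knowing only an upper bound on $\beta$ and $\gamma$. Its type I error is controlled for every $n$ and every $G$.
\item For $\beta<d/2$ and every $\gamma$, the optimal rate for estimating $D$ is $n^{-\beta/d+o(1)}$, which is slower than the testing rate by a power of $n$. In the same range, root-$n$ detection is impossible if the groups may have different censoring laws.
\end{itemize}

\begin{table}[ht]
\centering
\caption{The exponent $\theta$ and the threshold for root-$n$ detection.}\label{tab}
\medskip
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{llcc}
\hline
Effect & Covariate law & $\theta$ & $\theta>1/2$ if and only if\\
\hline
$0\le\gamma<d/4$ & arbitrary & $\dfrac{3(\beta+\gamma)}{4\gamma+2d}$ & $\beta>\dfrac{d-\gamma}{3}$\\
$0\le\gamma<d/4$ & bounded density & $\dfrac{2(\beta+\gamma)}{4\gamma+d}$ & $\beta>\dfrac d4$\\
$\gamma\ge d/4$ & either & $\dfrac{2\gamma}{4\gamma+d}+\dfrac{\beta}{d}$ & $\beta>\dfrac{d^2}{8\gamma+2d}$\\[4pt]
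\hline
\end{tabular}
\end{table}

\subsection{Outline}

Section~\ref{sec:back} defines the distance and the model. Section~\ref{sec:method} constructs the statistics and their calibration. Section~\ref{sec:theory} states the theorems and compares them with earlier work. Sections~\ref{sec:ex} and~\ref{sec:final} contain an example and final remarks. The upper bounds are proved in Appendix~\ref{app:upper} and the lower bounds in Appendix~\ref{app:lower}.

\section{Background on energy distance and the censoring model}\label{sec:back}

For $a>0$, let $\|f\|_a$ be the H\"older norm on $[0,1]^d$. It is the maximum of the sup-norms of the derivatives of order at most $\lceil a\rceil-1$ and the $(a-\lceil a\rceil+1)$-H\"older constants of those of top order.

Let $\mu$ be the law of $S$ under $(P_0+P_1)/2$, and define
\[
\nu_t(ds)=\tfrac12(P_1-P_0)(T>t,\,S\in ds),\qquad
\bar\nu_t(ds)=\tfrac12(P_1+P_0)(T>t,\,S\in ds).
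\]
We measure the treatment effect by $u_t=d\nu_t/d\bar\nu_t\in[-1,1]$. In a randomized trial the groups have the same covariate law, and $u_t(s)$ is the hyperbolic tangent of half the difference between their conditional cumulative hazards.

Fix a probability measure $\omega$ on $[0,\tau]$ that is not concentrated at $0$. Fix also a positive semidefinite kernel $K$ on $[0,1]^d$ with $0<\inf K\le\sup K\le1$. We assume that $\|f\|_\beta$ is bounded on the unit ball of its reproducing kernel Hilbert space $H$. The constant kernel and the Gaussian kernels qualify for every $\beta$. Our distance is
\begin{equation}\label{eq:D}
D^2=D^2(P_0,P_1)=\int\Big\|2\int K(\cdot,s)\,\nu_t(ds)\Big\|_H^2\,\omega(dt).
\end{equation}
This is the squared MMD \cite{Gretton} for the kernel $\omega([0,t\wedge t'))K(s,s')$. If $K\equiv1$ and $\omega$ is uniform, then $2\tau D^2$ is the energy distance \cite{SR} between the two laws of $T\wedge\tau$. If $K\equiv1$ and $\omega$ is a point mass, then $D$ is the absolute difference of two survival probabilities. A Gaussian $K$ compares the joint laws of lifetime and covariates.

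Fix $R\ge3$ and $0<\kappa\le1/16$. We use three conditions.
\begin{itemize}
\item[(A1)] For every $s$, the map $t\mapsto G_t(s)$ is continuous on $[0,\tau]$, with $G_0(s)=1$ and $G_\tau(s)\ge\kappa$. Moreover, $\|G_t\|_\beta\le R$ for all $t\le\tau$.
\item[(A2)] In the pooled population, $P(X>\tau\mid S)\ge\kappa$ almost surely.
\item[(A3)] For all $t\le\tau$, some version of $u_t$ satisfies $\|u_t\|_\gamma\le R$. For $\gamma=0$ this condition is void.
\end{itemize}
Let $\Pa$ be the class of all triples $(P_0,P_1,G)$ satisfying (A1)--(A3). Let $\Pb$ be the subclass in which $\mu$ has a Lebesgue density bounded by $R$.

Fix $\alpha\in(0,1/2)$. The \emph{minimax separation} $\rho_n(\mathcal P)$ is the infimum of the $\rho$ for which some test of $H_0$ against $D\ge\rho$ has both error probabilities at most $\alpha$ throughout $\mathcal P$. In bounds, $c$ and $C$ denote positive constants that depend only on the fixed parameters of the model and the test.

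\section{Methodology}\label{sec:method}

\subsection{Construction of statistics}

It is convenient to have independent group labels. Put $N=\lfloor n/2\rfloor$. For each $i\le2N$, draw a fair sign $\eps_i$ and keep the $i$th subject of group $(1+\eps_i)/2$. The first $N$ labelled subjects form the \emph{main sample} and the others the \emph{auxiliary sample}. Since $G$ is shared, a labelled subject satisfies
\begin{equation}\label{eq:key}
E\big[\eps\,1\{X>t\}f(S)\big]=\int fG_t\,d\nu_t,\qquad E[\eps\mid S,\,X>t]=u_t(S).
\end{equation}

Fix a degree $\ell$, and let $r$ be the number of monomials of degree at most $\ell$ in $d$ variables. At level $j\ge0$, partition $[0,1]^d$ into $k_j=2^{jd}$ dyadic cubes. For a cube $I$ of level $j$ with centre $s_I$, let $z_I(s)$ be $r^{-1/2}$ times the vector of these monomials evaluated at $2^j(s-s_I)$. Thus $|z_I|\le1$ on $I$.

\paragraph{Local energy statistics.} Let $N_I$ be the number of main subjects with $S_i\in I$. Summing over the occupied cubes of level $j$, define
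\[
Q_j=\sum_I\frac1{N_I}\sum_{\substack{i\ne i'\le N\\ S_i,S_{i'}\in I}}\eps_i\eps_{i'}\;\omega\big([0,X_i\wedge X_{i'})\big)\,z_I(S_i)^\top z_I(S_{i'}).
\]
These statistics use no censoring weights.

\paragraph{Projection statistics.} Given a level $J$ and a time $t$, start from $E_J=\{i\le N:X_i>t\}$ and proceed through $j=J,\dots,0$. Let $\Pi_j$ be the orthogonal projection of $\mathbb R^N$ onto the vectors $(1\{i\in E_j\}f(S_i))_{i\le N}$, where $f$ is a polynomial of degree at most $\ell$ on each cube of level $j$. Then set $E_{j-1}=\{i:(\Pi_j)_{ii}>1/2\}$, so that subjects of high leverage are passed to the next coarser level. Define
\[
B_J(t)=\sum_{j=0}^J(\Pi_j-\operatorname{diag}\Pi_j),\qquad
Q'_J=\int\sum_{i,i'\le N}\eps_i\eps_{i'}B_J(t)_{ii'}\,\omega(dt).
\]

\paragraph{A weighted kernel statistic.} We use the auxiliary sample to build weights $w_t$ whose expectation is close to $1/G_t$. They need not be consistent. Give every subject an independent uniform variable $V$ on $[0,1]$, and write $x=(s,v)$ and $x_i=(S_i,V_i)$. Let $z=z_{[0,1]^d}$.

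\begin{enumerate}
\item \emph{The tree.} Let $J_0$ be the least level with $k_{J_0}\ge n$. Form a tree of subsets of $[0,1]^{d+1}$ by splitting dyadically in $s$ for $J_0$ generations, and then halving in $v$ for $\lceil\log_2n\rceil$ generations. Split the auxiliary sample into $L=\lceil\log^2n\rceil$ batches of size $N'=\lfloor N/L\rfloor$.

\item \emph{Teams.} For each batch and node, consider the vectors $z(S_i)$ of the batch members in that node. Choose among them a basis of their span with maximal volume, and call the chosen subjects the node's \emph{team}. The node \emph{covers} one of its points $x$ if $z(s)=\sum_ia_iz(S_i)$, with the sum over the team and all $|a_i|\le1$. By Cramer's rule, it covers every batch member that it contains. In each batch, assign $x$ to the deepest node that covers it. This gives $x$ a team and coefficients $a_i$. Let $h(x)$ be the largest side length, in $s$, of these $L$ nodes, with $h(x)=1$ if one of them does not exist.

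\item \emph{The relay.} If $h(x)>h_0:=\exp(-\sqrt{\log n})$, set $w_t(x)=1$. Otherwise, the \emph{active} team at time $t$ is the first of the $L$ teams of $x$ whose members all have $X_i\ge t$, if there is one. Start from $w_0(x)=1$. When a member $i$ of the active team is censored, multiply the weight by $1+a_i$.
\end{enumerate}
The statistic is the weighted empirical version of \eqref{eq:D},
\[
\widehat D^2=\int\Big\|\frac2N\sum_{i\le N}\eps_i1\{X_i>t\}\,w_t(x_i)K(\cdot,S_i)\Big\|_H^2\,\omega(dt).
\]

\subsection{Randomization tests}

For any of these statistics $Z$, let $Z^*$ be its value when $\eps_1,\dots,\eps_N$ are replaced by new independent fair signs and everything else is held fixed. Write $P^*$ and $E^*$ for probability and expectation over the new signs, and put $p(Z)=P^*(Z^*\ge Z)$. Choose an integer $j^\circ\ge0$ and set
\[
\alpha_j=\frac{\alpha}{20}\Big\{\frac1{(1+j)^2}+\frac1{(1+|j-j^\circ|)^2}\Big\}.
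\]
The test $\varphi_n$ rejects $H_0$ if
\[
p(\widehat D)\le\alpha/2,\qquad\text{or}\qquad \min\{p(Q_j),p(Q'_j)\}\le\alpha_j\ \text{ for some $j$ with }k_j\le n^2 .
\]

\subsection{Selection of tuning parameters}

For the rates we need $\ell+1\ge\max(\beta,\gamma)$, which we assume from now on. The default $j^\circ=0$ uses no other knowledge of the model. When $\gamma<d/4$ and $\theta<1/2$, a logarithmic factor is saved by taking $j^\circ$ equal to the level $J$ in \eqref{eq:J}. That level depends on $\gamma$ and on the class of covariate laws, but not on $\beta$.

\section{Theory}\label{sec:theory}

Validity and consistency do not require (A1)--(A3).

\begin{theorem}\label{thm:level}
For every $n\ge2$ and every shared $G$, the test $\varphi_n$ has type I error at most $\alpha$. If $G_\tau>0$ everywhere, its power tends to one against every fixed alternative with $D>0$.
\end{theorem}

Our main result is the following.

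\begin{theorem}\label{thm:main}
Let $\beta>0$ and $\gamma\ge0$. Let $\mathcal P$ be $\Pa$ or $\Pb$, and let $\theta$ be the corresponding exponent in Table~\ref{tab}. For all large $n$:
\begin{enumerate}
\item[(i)] if $\theta>1/2$, then $c\,n^{-1/2}\le\rho_n(\mathcal P)\le Cn^{-1/2}$;
\item[(ii)] if $\theta<1/2$ and $\gamma<d/4$, then $c\,n^{-\theta}\le\rho_n(\mathcal P)\le Cn^{-\theta}$;
\item[(iii)] in the remaining cases, $n^{-\theta}e^{-C\sqrt{\log n}}\le\rho_n(\mathcal P)\le n^{-\theta}(\log n)^C$.
\end{enumerate}
The test $\varphi_n$ with $j^\circ=0$ attains the upper bounds in (i) and (iii), and that in (ii) up to a power of $\log n$. The lower bounds remain true when the groups are required to have the same covariate law.
\end{theorem}

Theorem~\ref{thm:main} also holds for the MMD between the laws of $(T\wedge\tau,S)$ with kernel $K_0(t,t')K(s,s')$, where $K_0$ is Gaussian or Laplacian as in \cite{MM}. To see this, let $\omega$ be the average of the point mass at $0$ and the uniform law. The Hilbert space of $K_0$ embeds in the first-order Sobolev space on $[0,\tau]$, so this MMD is at most $CD$. In the lower bounds, $P_1-P_0$ is the product of a fixed signed measure in time and a signed measure in $s$, so there the two distances are proportional.

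The next theorem shows that the gain is specific to testing and to the shared mechanism.

\begin{theorem}\label{thm:contrast}
Let $0<\beta<d/2$ and $\gamma\ge0$.
\begin{enumerate}
\item[(a)] Uniformly over $\Pa$, we have $\widehat D-D=O_P(n^{-\beta/d}(\log n)^C)$. For large $n$, every estimator of $D$ has error at least $n^{-\beta/d}e^{-C\sqrt{\log n}}$, with probability at least $1/3$, under some member of $\Pb$.
\item[(b)] Enlarge $\Pb$ by allowing each group its own censoring law satisfying (A1). For large $n$, the minimax separation is then at least $c\,n^{-2\beta/(2\beta+d)}$.
\end{enumerate}
\end{theorem}

In each row of Table~\ref{tab}, $n^{-\theta}$ is a product of two factors. The first is the $L_2$ size of the largest effect that can go undetected. The second is $h^\beta$, where $h$ is the finest useful resolution in the covariates. For $\gamma<d/4$, the statistics $Q_j$ reach a resolution finer than $n^{-1/d}$, and nothing is gained in rate by estimating $G$. For $\gamma\ge d/4$, the resolution $n^{-1/d}$ is reached by the relay weights.

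The closest earlier results concern uncensored data and strong metrics. The exponent in the second row was found by Tang and Yang \cite{TY} for smooth densities separated in a dual H\"older norm. The first row with $\beta=1$ and $\gamma=0$ matches the rate of Do Ba et al.\ \cite{DoBa} for the earth mover's distance. Our distance is much weaker: it can be detected at the root-$n$ rate whenever $G$ is known. The lower bounds must therefore come from ignorance of $G$, although the data carry information about $G$. We know of no earlier counterpart of the third row. Smooth effects over rougher baselines were studied, for estimation, by Kennedy et al.\ \cite{KBRW}.

Several of our tools are borrowed. Quadratic tests, their aggregation and random-sign priors are developed in \cite{IS,BHL}, and their permutation versions in \cite{KBW}. Normalization by cell counts follows \cite{CDVV}, and masking by heavy cells follows \cite{Batu}. The relay weights combine undersmoothing \cite{NR}, barycentric spanners \cite{AK}, sample compression \cite{LW} and the Poisson estimator of an exponential \cite{BPRF}. The lower bounds use correlated perturbations as in \cite{RTLV}, of which Theorem~\ref{thm:contrast}(b) is an adaptation, and moment matching as in \cite{WY,ZBHK}. Recent work showing that a rough covariate density can slow estimation is reviewed in \cite{Overlap}.

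\section{Example}\label{sec:ex}

A shared mechanism does not allow us to ignore the covariates. Let $S$ be uniform on $[0,1]$. During a first period nobody dies, and a subject remains uncensored with probability $(1+S)/3$. During a second period nobody is censored, and a subject with label $\eps$ survives with probability $\{1+\eps(S-5/9)\}/2$. Event times are uniform within each period, and follow-up ends after the second. Since $\int_0^1(1+s)(s-5/9)\,ds=0$, the pair $(X,\delta)$ has the same law in both groups. The log-rank test and the univariate tests of \cite{MM} therefore behave as under the null hypothesis. Yet the final survival probabilities differ by $1/18$.

To illustrate the rates, take $d=5$ and $\beta=2$. The distance can be estimated only at rate $n^{-2/5+o(1)}$, but it can be detected at rate $n^{-1/2}$ with arbitrary covariate laws and no smoothness of the lifetimes. Now take $d=6$ and $\beta=1$, for which the estimation rate is $n^{-1/6+o(1)}$. With $\gamma=0$, the detection rate is $n^{-1/4}$ for arbitrary covariate laws and $n^{-1/3}$ for bounded densities. It becomes $n^{-1/2}$ once $\gamma>3$.

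\section{Final remarks}

In \cite{MM}, equality of the censoring mechanisms serves to calibrate the test. Our results show that it also changes what can be detected. The bias of a weighted statistic is the product of the error in the weights and the size of the effect, and a test can check the second factor. This plays the role of double robustness without a model for the baseline survival function.

A rejection shows that the joint laws of lifetime and covariates differ. It does not show that the marginal survival curves differ, or which treatment is better. Our results concern rates in fixed dimension. The test discards data, its constants are not optimized, and we have not studied it numerically. The subpolynomial factor in Theorem~\ref{thm:main}(iii) remains open.

\appendix
\numberwithin{equation}{section}

\section{Theoretical results: upper bounds}\label{app:upper}

For a cube $I$ put $m_I(t)=\int_Iz_IG_t\,d\nu_t$, and let $\|m_I\|$ be its norm in $L^2(\omega;\mathbb R^r)$. With sums over the cubes of level $j$, define
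\[
M_j(t)=\sum_I|m_I(t)|,\quad M_j=\sum_I\|m_I\|,\quad U(t)^2=\int u_t^2G_t\,d\bar\nu_t,\quad U^2=\int U(t)^2\omega(dt).
\]
Then $U\le1$, and the $L^2(\omega)$ norm of $M_j(\cdot)$ is at most $M_j$. Finally, let
\[
\Delta_j=\begin{cases}n^{-1/2}k_j^{1/4}\max(1,k_j/n)^{1/4}&\text{for arbitrary }\mu,\\ n^{-1/2}k_j^{1/4}&\text{for densities bounded by }R.\end{cases}
\]

\subsection{Level and consistency}

\begin{lemma}\label{lem:Q}
For each $\alpha'>0$ there is a constant $C_0$ with the following property. If $k_j\le n^2$ and $M_j\ge C_0\alpha_j^{-1/4}\Delta_j$, then $p(Q_j)\le\alpha_j$ with probability at least $1-\alpha'$. Conditions (A1)--(A3) are not needed.
\end{lemma}

\begin{proof}
Since $M_j\le1$, a large $C_0$ lets us assume $N\ge2$. Write $p_I=\mu(I)$ and ignore cubes with $p_I=0$. Given the cube memberships, the vectors $\eps_i1\{X_i>\cdot\}z_I(S_i)$ with $S_i\in I$ are i.i.d.\ in $L^2(\omega;\mathbb R^r)$. They have norm at most one and, by \eqref{eq:key}, mean $m_I/p_I$. The terms of $Q_j$ are therefore conditionally independent multiples of $U$-statistics. The term of $I$ has conditional mean $(N_I-1)_+\|m_I/p_I\|^2$. Its conditional variance is at most four times that mean plus $2\cdot1\{N_I\ge2\}$.

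For a binomial count,
\[
E(N_I-1)_+\ge c\min\{Np_I,(Np_I)^2\},\qquad \operatorname{Var}\{(N_I-1)_+\}\le\min\{Np_I,(Np_I)^2\}.
\]
The second bound holds because $(q-1)_+$ is $1$-Lipschitz in $q$ and its square is at most $q(q-1)$. Increasing functions of distinct multinomial counts have nonpositive covariance \cite{JP}. With $\mathcal S=EQ_j$ and $\mathcal V=\sum_IP(N_I\ge2)$, we obtain $\operatorname{Var}Q_j\le C(\mathcal S+\mathcal V)$.

By the Cauchy--Schwarz inequality,
\[
M_j^2\le C\mathcal S\sum_I\Big(\frac{p_I}{n}+\frac1{n^2}\Big)\le C\mathcal S\Big(\frac1n+\frac{k_j}{n^2}\Big).
\]
Also $\mathcal V\le\min(k_j,n,n^2\sum_Ip_I^2)$, and $\sum_Ip_I^2\le R/k_j$ for a bounded density. In both cases $(1+\mathcal V)^{1/2}(n^{-1}+k_jn^{-2})\le C\Delta_j^2$. The hypothesis thus gives
\[
\mathcal S\ge cC_0^2\alpha_j^{-1/2}(1+\mathcal V)^{1/2}.
\]
Moreover, $E^*Q_j^{*2}\le2\#\{I:N_I\ge2\}$. For large $C_0$, the inequalities of Chebyshev and Markov show that, with probability at least $1-\alpha'$, both $Q_j\ge\mathcal S/2$ and $E^*Q_j^{*2}\le4(1+\mathcal V)/\alpha'$. On that event $p(Q_j)\le E^*Q_j^{*2}/Q_j^2\le\alpha_j$.
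\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
Under $H_0$, the labels of the main sample are independent fair signs, independent of everything else used in the statistics. Each $p$-value is therefore valid, and the level is at most $\alpha/2+2\sum_j\alpha_j\le\alpha$.

If $D>0$ and $G_\tau>0$, then $G_t\nu_t\ne0$ for a set of times of positive $\omega$-measure. The dyadic cubes are countable and determine signed measures, so $M_j>0$ for some fixed $j$. For this $j$ we have $\Delta_j\to0$ and $\alpha_j\ge\alpha/\{20(1+j)^2\}$. Lemma~\ref{lem:Q} then applies, for every $\alpha'$, once $n$ is large.
\end{proof}

\subsection{Rough effects: $\gamma<d/4$}

\begin{lemma}\label{lem:multi}
Under (A1) and (A3), for every $J\ge0$,
\begin{align}
D&\le C\sum_{j\le J}2^{-j\beta}M_j+C2^{-J\beta}U,\label{eq:Dbound}\\
U^2&\le C\sum_{j\le J}2^{-j\gamma}M_j+C2^{-2J\gamma}.\label{eq:Ubound}
\end{align}
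\end{lemma}

\begin{proof}
Let $\|f\|_a\le C$ with $0<a\le\ell+1$. On each cube of level $j$, let $f_j$ be the Taylor polynomial of $f$ of degree $\lceil a\rceil-1$ at the centre, and put $f_{-1}=0$. Then $|f-f_j|\le C2^{-ja}$. By equivalence of norms on polynomials, on a cube $I$ of level $j$ we have $f_j-f_{j-1}=b_I^\top z_I$ with $|b_I|\le C2^{-ja}$. The total variation of $G_t\nu_t$ is at most $U(t)$. Hence
\[
\Big|\int fG_t\,d\nu_t\Big|\le C\sum_{j\le J}2^{-ja}M_j(t)+C2^{-Ja}U(t).
\]
For \eqref{eq:Dbound}, use $a=\beta$ and $f=\phi/G_t$ with $\|\phi\|_H\le1$. Take the supremum over $\phi$ and then the $L^2(\omega)$ norm.

Inequality \eqref{eq:Ubound} is trivial for $\gamma=0$. Otherwise use $a=\gamma$ and $f=u_t$, so that the left side equals $U(t)^2$. Bound the last term by $U(t)^2/2+C2^{-2J\gamma}$ and integrate.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} for $\gamma<d/4$]
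Let
\begin{equation}\label{eq:J}
J=\max\{j:\Delta_j\le2^{-j\gamma}\}.
\end{equation}
Then $k_J\le n^2$ and $\Delta_J\asymp2^{-J\gamma}$. Also $2^{-J}\asymp n^{-3/(4\gamma+2d)}$ for $\Pa$ and $2^{-J}\asymp n^{-2/(4\gamma+d)}$ for $\Pb$. In both cases $2^{-J(\beta+\gamma)}\asymp n^{-\theta}$.

Consider a member of the class at which the power is less than $1-\alpha$. It suffices to bound its distance $D$. By Lemma~\ref{lem:Q}, $M_j\le C\alpha_j^{-1/4}\Delta_j$ for all $j\le J$. Since $\Delta_j\le2^{-(J-j)d/4}\Delta_J$, inequality \eqref{eq:Ubound} gives
\[
U^2\le C2^{-2J\gamma}\sum_{j\le J}\alpha_j^{-1/4}2^{-(J-j)(d/4-\gamma)}.
\]
The last term of \eqref{eq:Dbound} is thus at most $Cn^{-\theta}$ if $j^\circ=J$, and at most $Cn^{-\theta}\log n$ for any $j^\circ$.

The sum in \eqref{eq:Dbound} is at most $C\sum_{j\le J}\alpha_j^{-1/4}y_j$, where $y_j=2^{-j\beta}\Delta_j$. The sequence $\log y_j$ is convex, $y_0=n^{-1/2}$ and $y_J\asymp n^{-\theta}$. Hence $y_j\le y_0q^j$ with $q=(y_J/y_0)^{1/J}$. As $J\asymp\log n$, the ratio $q$ stays away from $1$ unless $\theta=1/2$.

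If $\theta>1/2$, the bound $\alpha_j\ge c(1+j)^{-2}$ makes the sum $O(n^{-1/2})$. If $\theta<1/2$ and $j^\circ=J$, the bound $\alpha_j\ge c(1+J-j)^{-2}$ makes it $O(n^{-\theta})$. For $\theta\le1/2$ and any $j^\circ$, it is $O(n^{-\theta}\log^2n)$.
\end{proof}

\subsection{Smooth effects: $\gamma\ge d/4$}

\begin{lemma}\label{lem:proj}
Assume (A3) with $\gamma\ge d/4$. If $U\ge C_0n^{-2\gamma/(4\gamma+d)}\log n$, with $C_0$ and $n$ large, then $\varphi_n$ rejects with probability at least $1-\alpha$.
\end{lemma}

\begin{proof}
Choose $J$ with $2^{-J}\asymp n^{-2/(4\gamma+d)}$. Then $n2^{-2J\gamma}\asymp k_J^{1/2}$ and $NU^2\ge cC_0^2k_J^{1/2}\log^2n$. Fix $t$ and let $y_i(t)=1\{X_i>t\}u_t(S_i)$. Piecewise Taylor approximation of $u_t$ gives
\[
y^\top\Pi_jy\ge\sum_{i\in E_j}y_i^2-C|E_j|2^{-2j\gamma}.
\]
The diagonal entries of $\Pi_j$ are at most $1$ on $E_{j-1}$, at most $1/2$ on $E_j\setminus E_{j-1}$, and zero elsewhere. Therefore
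\[
y^\top(\Pi_j-\operatorname{diag}\Pi_j)y\ge\frac12\sum_{i\in E_j\setminus E_{j-1}}y_i^2-C|E_j|2^{-2j\gamma}.
\]
We have $|E_J|\le N$ and $|E_{j-1}|\le2\operatorname{tr}\Pi_j\le2rk_j$. Summing over $j$ and using $d-2\gamma\le d/2$, we get
\begin{equation}\label{eq:signal}
y^\top B_J(t)y\ge\tfrac12|y(t)|^2-Ck_J^{1/2}.
\end{equation}

The matrix $B_J(t)$ has zero diagonal, squared Frobenius norm at most $Ck_J$, and operator norm at most $J+1$. Condition on $(S_i,1\{X_i>t\})_{i\le N}$. By \eqref{eq:key}, the labels in $E_J$ are independent with means $y_i(t)$. Their quadratic form in $B_J(t)$ thus has mean $y^\top B_J(t)y$ and variance at most $Ck_J+4(J+1)^2|y(t)|^2$. Integrating over $t$ gives
\[
E\Big|Q'_J-\int y^\top B_J(t)y\,\omega(dt)\Big|\le C\{k_J^{1/2}+(J+1)\sqrt N\,U\}.
\]
Further, $\int|y(t)|^2\omega(dt)$ is a sum of independent $[0,1]$-valued variables with total mean $NU^2$. It exceeds $NU^2/2$ with probability tending to one. Together with \eqref{eq:signal}, this shows that $Q'_J\ge NU^2/8$ with probability at least $1-\alpha$ when $C_0$ is large. The randomization second moment of $Q'_J$ is at most $Ck_J$. On that event, therefore, $p(Q'_J)\le Ck_J/(NU^2)^2\le\alpha_J$.
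\end{proof}

\begin{lemma}\label{lem:relay}
Assume (A1) and (A2) with $\beta<d/2$. There is an event $\mathcal E$, whose probability tends to one uniformly, such that
\[
E\big[1_{\mathcal E}(\widehat D-D)^2\big]\le\frac Cn+U^2n^{-2\beta/d}(\log n)^C,\qquad E\big[E^*\widehat D^{*2}\big]\le\frac Cn .
\]
\end{lemma}

\begin{proof}
Let $\mu'$ be the law of $(S,V)$, and put $\eta=C_1L(\log n)/n$.

\emph{Step 1: the teams.} Let $\mathcal E$ be the event that, in every batch, the uncovered part of every node has $\mu'$-measure at most $\eta$. Fix a batch, a node and a set of at most $r$ indices. These subjects determine the part of the node that they would leave uncovered as a team. If that part has measure above $\eta$, the probability that it contains no other batch member is at most $(1-\eta)^{N'-r}$. The actual team covers all batch members in its node, and the tree has $O(n^2)$ nodes. Hence, for large $C_1$,
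\[
P(\mathcal E^c)\le CLn^2(N'+1)^r(1-\eta)^{N'-r}\longrightarrow0 .
\]

Suppose that $\mathcal E$ holds. A point assigned to an internal node is uncovered in one of its children, and a leaf has measure at most $1/n$. So the set assigned to any node has measure at most $2^d\eta$. This has two consequences.

First, $\mu'\{h\ge2^{-j}\}\le CL\eta2^{jd}$ for $j<J_0$. Since $2\beta<d$, summation over $j$ gives
\begin{equation}\label{eq:h}
\int h^{2\beta}d\mu'+\mu'\{h>h_0\}\le n^{-2\beta/d}(\log n)^C .
\end{equation}
Second, each subject lies in $O(\log n)$ nodes, and each point uses at most $rL$ subjects. Write $x\sim x'$ if the teams of $x$ and $x'$ have a subject in common. Then
\begin{equation}\label{eq:overlap}
\sup_x\mu'\{x':x'\sim x\}\le(\log n)^C/n .
\end{equation}

\emph{Step 2: moments of one weight.} Let $E'$ denote expectation given the auxiliary variables $(S_i,V_i)$. Fix $x$ with $h=h(x)\le h_0$. Put $\Lambda_t=-\log G_t$, so that $\|\Lambda_t\|_\beta\le C$. Let $a_i(t)$ be the coefficient of subject $i$ if its team is active at $t$, and zero otherwise. This process is predictable.

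The censoring counting process of subject $i$ has the continuous compensator $\int_0^t1\{X_i\ge t'\}\,d\Lambda_{t'}(S_i)$, and almost surely no two of these processes jump together. For $q=1,2$ define
\[
\Gamma_q(t)=\sum_i\int_0^t\big\{(1+a_i(t'))^q-1\big\}\,d\Lambda_{t'}(S_i).
\]
By the product rule, $w_t^qe^{-\Gamma_q(t)}$ is a local martingale. It is bounded for fixed $n$, so it has mean one.

The teams are active on at most $L$ consecutive intervals. On such an interval $(t',t'']$, put $f=\Lambda_{t''}-\Lambda_{t'}\ge0$. The coefficients reproduce polynomials of degree at most $\ell$, and the team lies within distance $\sqrt d\,h$ of $s$. Therefore
\[
\Big|\sum_ia_if(S_i)-f(s)\Big|\le Ch^\beta,\qquad f(S_i)\le f(s)+Ch^{\beta\wedge1}.
\]
The second bound gives $|\Gamma_q(t)|\le3r\{\Lambda_\tau(s)+CLh_0^{\beta\wedge1}\}\le C$, and hence $E'w_t^2\le C$. The first gives $|\Gamma_1(t)-\Lambda_t(s)|\le CLh^\beta$, provided that some team is entirely at risk at $\tau$. By (A2), this proviso fails with probability at most $(1-\kappa^r)^L\le Cn^{-2}$. Consequently
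\begin{equation}\label{eq:bias}
|G_t(s)E'w_t(x)-1|=\big|E'\big[w_t(x)\{e^{-\Lambda_t(s)}-e^{-\Gamma_1(t)}\}\big]\big|\le CLh^\beta+C/n .
\end{equation}
If $h(x)>h_0$, then $w_t(x)=1$ and the left side of \eqref{eq:bias} is at most one.

\emph{Step 3: the statistic.} Let $y_t=d\nu_t/d\mu$. Since $\bar\nu_t\le\mu$ and $G_t\ge\kappa$, we have $\int y_t^2d\mu\le U(t)^2/\kappa$. Given the auxiliary sample, the average inside $\widehat D$ has a mean that differs from the embedding in \eqref{eq:D} by
\[
Z_t=2\int\{w_t(x)G_t(s)-1\}\,y_t(s)K(\cdot,s)\,\mu'(dx).
\]
On $\mathcal E$, inequalities \eqref{eq:h} and \eqref{eq:bias} and the Cauchy--Schwarz inequality give
\[
\|E'Z_t\|_H^2\le U(t)^2n^{-2\beta/d}(\log n)^C .
\]
The weights $w_t(x)$ and $w_t(x')$ are conditionally independent unless $x\sim x'$. By \eqref{eq:overlap},
\[
E'\|Z_t-E'Z_t\|_H^2\le C\iint_{x\sim x'}|y_t(s)y_t(s')|\,\mu'(dx)\mu'(dx')\le U(t)^2(\log n)^C/n .
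\]
Finally, the conditional variance of the average in $L^2(\omega;H)$ and the conditional mean of $E^*\widehat D^{*2}$ are both at most $4N^{-1}\iint w_t^2\,d\mu'd\omega$. This has expectation $O(1/n)$. Integration over $t$ and the triangle inequality finish the proof.
\end{proof}

Since $U\le1$, Lemma~\ref{lem:relay} proves the upper bound in Theorem~\ref{thm:contrast}(a).

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main} for $\gamma\ge d/4$]
If $\beta\ge d/2$, replace it by $d/3$, which changes only the constant in (A1) and leaves $\theta>1/2$. So assume $\beta<d/2$. If $U\ge C_0n^{-2\gamma/(4\gamma+d)}\log n$, the test rejects with probability at least $1-\alpha$ by Lemma~\ref{lem:proj}. Otherwise, Lemma~\ref{lem:relay} and Markov's inequality show that, with probability at least $1-\alpha$,
\[
\widehat D\ge D-Cn^{-1/2}-n^{-\theta}(\log n)^C\qquad\text{and}\qquad E^*\widehat D^{*2}\le C/n .
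\]
Since $p(\widehat D)\le E^*\widehat D^{*2}/\widehat D^2$, the test rejects on this event whenever $D\ge C'n^{-1/2}+n^{-\theta}(\log n)^C$, for a large constant $C'$.
\end{proof}

\section{Theoretical results: lower bounds}\label{app:lower}

\subsection{A common construction}

Choose $t_0\in(0,\tau]$ with $\omega([t_0,\tau])>0$, and split $(0,t_0)$ into three consecutive periods. Both groups have covariate law $\mu$. Given functions $G$, $A$ and $u$ of $s$, a subject with label $\eps$ behaves as follows.
\begin{itemize}
\item The censoring time lies in period 1 with probability $1-G(s)$.
\item The lifetime lies in period 2 with probability $1-A(s)$.
\item Given survival of period 2, the lifetime lies in period 3 with probability $\{1-\eps u(s)\}/2$.
\end{itemize}
Times are uniform within a period. A time in none of the periods is $\tau$ plus a standard exponential variable.

Let $\lambda_3(t)\in[0,1]$ be the fraction of period 3 that has elapsed at $t$. Then
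\[
u_t=\frac{\lambda_3(t)}{2-\lambda_3(t)}\,u,\qquad 2\nu_t(ds)=\lambda_3(t)A(s)u(s)\mu(ds).
\]
Thus (A3) restricts $u$ but not $A$. With $\phi=K(\cdot,s_0)$ for a fixed $s_0$, we have $c\le\phi\le1$ and
\begin{equation}\label{eq:Dlow}
D\ge c\,\Big|\int\phi Au\,d\mu\Big| .
\end{equation}

Call a subject \emph{late} if it is at risk at the start of period 3. For a late subject, put $W=\eps$ if it survives that period and $W=-\eps$ otherwise. Then $E[W\mid S,\text{late}]=u(S)$. Give each subject one of the marks ``censored'', ``early death'' or ``late with value $W$''. Given the covariates and marks, the rest of the data has a law that does not depend on $(\mu,G,A,u)$.

\paragraph{Poisson sampling.} Draw locations from a Poisson process on $[0,1]^d$ whose intensity is at least $16n$ everywhere. A location $s$ becomes a subject, with a fair label, with probability $g(s)/2$, where $1/2\le g\le3/2$. Otherwise it receives the mark ``discarded''. The subjects are then i.i.d., with covariate density proportional to $g$ times the intensity. Each group has at least $n$ of them with probability tending to one uniformly.

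Any procedure for the original data therefore gives one for the marked process, with an additional error probability $o(1)$. To prove $\rho_n\ge\rho$, it suffices to find a null prior, and a prior on the class under which $D\ge\rho$ with probability tending to one, whose marked processes are at total variation distance at most $(1-2\alpha)/2$.

For example, take intensity $16n$ and $g=A=1$, $G=1/2$, and compare $u=0$ with $u=c/\sqrt n$. The chi-squared divergence is at most $e^{16c^2}-1$. This proves $\rho_n\ge cn^{-1/2}$ in all cases, so it remains to treat $\theta<1/2$.

\paragraph{Hidden correlations.} Fix a smooth function with values in $[0,1]$, compactly supported in the open unit cube and equal to one on at least three quarters of it. Partition $[0,1]^d$ into $k$ dyadic \emph{fine cubes}, and let $\psi$ be the rescaled copy of this function on each of them. Put
\[
\lambda=16n/k,\qquad b=c_0k^{-\beta/d},
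\]
where $c_0$ is a small constant. We will always have $\lambda\to0$.

For an integer $p\ge2$, let $g$ be uniform on the points $g_l=\frac12+\frac l{p-1}$, $0\le l<p$, so that $Eg=1$. Define
\[
\chi(g_l)=\frac{(-1)^l}{2^{p+1}g_l^2}\binom{p-1}{l}\in[-1,1].
\]
A finite difference of order $p-1$ annihilates polynomials of degree at most $p-2$, and its value on $1/g$ is explicit. This gives
\begin{equation}\label{eq:moments}
E[g^q\chi(g)]=0\quad(2\le q\le p),\qquad
c_p:=E[g\chi(g)]=\frac{(p-1)!\,(p-1)^{-(p-1)}}{2^{p+1}p\prod_lg_l}\ge e^{-Cp}.
\end{equation}

For $\sigma\in\{-1,0,1\}$, define a law $\mathcal L_\sigma$ of $(g,\zeta,\xi)$ as follows. The variables $\zeta$ and $\xi$ are signs, $E[\zeta\xi\mid g]=\sigma\chi(g)$, and $\zeta$ is fair and independent of $(g,\zeta\xi)$. Each fine cube receives its own independent triple, and on that cube we set
\[
G=\tfrac12(1+b\zeta\psi).
\]
Condition (A1) holds if $c_0$ is small.

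\begin{lemma}\label{lem:match}
Suppose that, at each location of a fine cube, the probabilities of the marks are affine functions of $(g,g\zeta,g\xi)$. Then the joint law of the marks at any $p$ or fewer locations in the cube is the same under $\mathcal L_{-1}$, $\mathcal L_0$ and $\mathcal L_1$.
\end{lemma}

\begin{proof}
A product of at most $p$ such probabilities is a linear combination of monomials $g^q\zeta^i\xi^{i'}$ with $i+i'\le q\le p$. The mean of a monomial can depend on $\sigma$ only if $i$ and $i'$ are both odd. In that case $q\ge2$, and the mean is $\sigma E[g^q\chi(g)]=0$.
\end{proof}

If the number of locations in the cube is Poisson with mean $\lambda$, changing $\mathcal L_\sigma$ therefore changes the law of its data by at most $\lambda^{p+1}$ in total variation.

\subsection{Proof of the lower bound in Theorem~\ref{thm:main} for $\gamma<d/4$}

Here $\theta<1/2$, which implies $\beta<d/3$. Choose
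\[
k\asymp n^{2d/(4\gamma+d)},\ \ \pi=0\quad\text{for }\Pb;\qquad k\asymp n^{3d/(4\gamma+2d)},\ \ \pi=\lambda\quad\text{for }\Pa .
\]
Both exponents exceed one, so we can fix $p$ with $k\lambda^{p+1}\to0$.

Independently, each fine cube is \emph{heavy} with probability $\pi$ and \emph{light} otherwise. The intensity is constant on each cube. The expected number of locations is $1$ in a heavy cube and $\lambda$ in a light one. Put $A=1$, $a=c_0k^{-\gamma/d}$ and
\[
u=\frac{a\xi\psi}{1+b\zeta\psi}\ \text{ on light cubes},\qquad u=0\ \text{ on heavy cubes}.
\]
For small $c_0$, conditions (A2) and (A3) hold and $|u|\le2a\le1$. If $\pi=0$, the covariate density is at most $3$. The alternative prior uses $\mathcal L_1$. An intermediate prior uses $\mathcal L_0$. The null prior uses $\mathcal L_0$ and sets $u=0$.

\emph{Alternative versus intermediate.} In a light cube, the marks ``discarded'', ``censored'' and ``late with value $W$'' have probabilities
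\[
1-g/2,\qquad g(1-b\zeta\psi)/4,\qquad g(1+b\zeta\psi+Wa\xi\psi)/8 .
\]
In a heavy cube, $\xi$ plays no role. By Lemma~\ref{lem:match}, the total variation distance is at most $k\lambda^{p+1}\to0$.

\emph{Intermediate versus null.} Consider a light cube with $q$ locations. Given $(g,\zeta)$, the likelihood ratio is the average over the fair sign $\xi$ of $\prod_{\text{late}}\{1+W_iu(S_i)\}$. Terms of odd degree cancel, so it differs from one by at most $2^{q+2}a^21\{q\ge2\}$. The same bound holds after mixing over $(g,\zeta)$.

Given $q$, heavy and light cubes have the same null law. Let $\pi_q$ be the conditional probability that a cube with $q$ locations is light. The probability of being light and having $q$ locations is at most $\lambda^q/q!$. The chi-squared divergence for one cube is thus at most
\[
\sum_{q\ge2}\frac{\lambda^q}{q!}\,\pi_q\,4^{q+2}a^4 .
\]
For $\Pb$ we have $\pi_q=1$, and the sum over cubes is at most $Ck\lambda^2a^4\le Cc_0^4$. For $\Pa$ we have $\pi_q\le\lambda^q/(\lambda e^{-1})$, and the sum is at most $Ck\lambda^3a^4\le Cc_0^4$. The cubes are independent, so the total divergence is at most $\exp(Cc_0^4)-1$. This is as small as required for small $c_0$.

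\emph{Separation.} The covariate density is $g/Z$ on light cubes and $g/(\lambda Z)$ on heavy cubes. The normalizer $Z$ has mean at most $2$ and variance $O(1/n)$. Since $(1+b\zeta\psi)^{-1}=(1-b\zeta\psi)/(1-b^2\psi^2)$, under the alternative prior
\[
E\int\phi ug\,ds=-(1-\pi)\,ab\,c_p\int\frac{\phi\psi^2}{1-b^2\psi^2}\,ds,\qquad \operatorname{Var}\int\phi ug\,ds\le\frac{Ca^2}k .
\]
As $\beta<d/2$, we have $kb^2\to\infty$. By \eqref{eq:Dlow}, $D\ge c\,ab\asymp n^{-\theta}$ with probability tending to one. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:main} for $\gamma\ge d/4$}\label{sec:two}

Again $\theta<1/2$. Use the constant intensity $16n$. Let $k$ be the least power of $2^d$ with $\lambda\le e^{-\sqrt{\log n}}$, and let $p=\lceil2\sqrt{\log n}\rceil$. Then
\begin{equation}\label{eq:scales}
k\lambda^{p+1}=16n\lambda^p\to0,\qquad b\,c_p\ge n^{-\beta/d}e^{-C\sqrt{\log n}} .
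\end{equation}

Take also a partition into $k'\asymp n^{2d/(4\gamma+d)}$ dyadic \emph{coarse cubes}, with rescaled bump $\Psi$. Since $k'=O(n)$, each coarse cube is a union of fine cubes. Give each coarse cube an independent fair sign $\sigma$. With $a=c_0k'^{-\gamma/d}$, set
\[
u=a\sigma\Psi,\qquad A=\frac{2+\xi}{4(1+b\zeta\psi)} .
\]
For $b\le1/4$ we have $A\le1$ and $P(X>\tau\mid S)=GA/2\ge1/16$. For small $c_0$, all these laws belong to $\Pb$.

Under the alternative prior, the fine cubes inside a coarse cube with sign $\sigma$ use $\mathcal L_\sigma$. The intermediate prior keeps $u$ but uses $\mathcal L_0$ everywhere. The null prior uses $\mathcal L_0$ and sets $u=0$.

\emph{Alternative versus intermediate.} Condition on the coarse signs. Since $GA=(2+\xi)/8$, all mark probabilities are affine in $(g,g\zeta,g\xi)$. By Lemma~\ref{lem:match} and \eqref{eq:scales}, the total variation distance tends to zero.

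\emph{Intermediate versus null.} The fine variables are now independent of the coarse signs, so we condition on the fine variables. For a given $u$, the likelihood ratio is $\prod_{\text{late}}\{1+W_iu(S_i)\}$. The null mean of the product of the ratios for $u$ and $u'$ is $\exp(\int uu'\iota\,ds)$, where $\iota\le16n$ is the intensity of late subjects. Averaging over two independent sets of signs, the chi-squared divergence is at most
\[
\{\cosh(16na^2/k')\}^{k'}-1\le\exp(Cn^2a^4/k')-1\le\exp(Cc_0^4)-1 .
\]

\emph{Separation.} Under $\mathcal L_\sigma$,
\begin{equation}\label{eq:gA}
E[gA]=\frac{2-\sigma b\,c_p\psi}{4(1-b^2\psi^2)} .
\end{equation}
The coarse cubes are independent. Under the alternative prior, therefore,
\[
E\int\phi Aug\,ds=-\frac{ab\,c_p}4\int\frac{\phi\Psi\psi}{1-b^2\psi^2}\,ds,\qquad
\operatorname{Var}\int\phi Aug\,ds\le\frac{Ca^2}{k'}\le\frac Cn .
\]
We have $\Psi\psi=1$ on at least half of the cube, and $\int g\le3/2$. By \eqref{eq:scales}, $ab\,c_p\ge n^{-\theta}e^{-C\sqrt{\log n}}$, which is of larger order than $n^{-1/2}$. So \eqref{eq:Dlow} gives $D\ge c\,ab\,c_p$ with probability tending to one. This completes the proof of Theorem~\ref{thm:main}. \qed

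\subsection{Proof of the lower bounds in Theorem~\ref{thm:contrast}}

\emph{Part (a).} Keep $k$, $p$, $G$ and $A$ from Section~\ref{sec:two}, but put $u\equiv1/2$. Compare the prior that uses $\mathcal L_1$ in every fine cube with the prior that uses $\mathcal L_{-1}$. By Lemma~\ref{lem:match}, the total variation distance tends to zero.

Let $f_\sigma$ be the right side of \eqref{eq:gA}. The distance $D$ is a fixed positive multiple of $\|\int K(\cdot,s)gA\,ds\|_H/\int g$. By independence of the cubes, this ratio equals
\[
\Big\|\int K(\cdot,s)f_\sigma(s)\,ds\Big\|_H+O_P(k^{-1/2}).
\]
We have $f_{-1}\ge f_1\ge c$, $\int(f_{-1}-f_1)\ge cb\,c_p$ and $\inf K>0$. The two squared norms thus differ by at least $cb\,c_p$. The norms are bounded, so they also differ by at least $cb\,c_p$. For $\beta<d/2$ this gap is of larger order than $k^{-1/2}$. Under one of the two priors, any estimator errs by a third of the gap with probability at least $1/2-o(1)$. The claim follows from \eqref{eq:scales}.

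\emph{Part (b).} Take $k\asymp n^{2d/(2\beta+d)}$, so that $\lambda\to0$ and $b\asymp n^{-2\beta/(2\beta+d)}$. Draw a Poisson$(16n)$ number of labelled subjects with $S$ uniform on $\{\psi=1\}$. Give each fine cube an independent fair sign $\zeta$. Let $\lambda_2(t)$ be the elapsed fraction of period 2, and put
\[
A_t=1-\frac{2-\zeta}{4}\lambda_2(t),\qquad u_t=b\,\frac{E[\zeta A_t]}{E[A_t]}=\frac{b\lambda_2(t)}{4-2\lambda_2(t)} .
\]
Under the null prior, both groups have conditional survival function $A_t$ on $[0,\tau]$, and the group with label $\eps$ has $G=(1+\eps b\zeta\psi)/2$. Under the alternative prior, $G=1/2$ in both groups, and the conditional survival function is $A_t(1+\eps u_t)$. The latter is nonincreasing for small $b$. The effect does not depend on $s$, so (A3) holds for every $\gamma$, and $D\ge cb$.

After averaging over $\zeta$, one subject has the same law under the two priors. Indeed, it is censored in period 1 with probability $1/2$, and afterwards
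\[
E[(1+\eps b\zeta)A_t]=(1+\eps u_t)E[A_t].
\]
Given $\zeta$, the ratio of the two densities of one subject is $1+O(b)$, because the density of the lifetime is bounded below in period 2. For a cube with $q$ subjects, the likelihood ratio therefore differs from one by at most $C^qb\,1\{q\ge2\}$. The chi-squared divergences of the cubes sum to at most $Ck\lambda^2b^2\le Cc_0^2$. Taking $c_0$ small finishes the proof. \qed

\end{document}
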